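# A Converse to the Variational Inequality Analysis of MIMO Waterfilling Games over Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nash equilibria of the MIMO interference game in which every link maximizes its energy efficiency. Direct channels are square and nonsingular, cross channels are arbitrary, and the links transmit over blocks of any length with arbitrarily correlated noise. We prove a converse to the variational inequality analysis of this game. A semidefinite program, whose size does not depend on the block length, assigns to the channels a margin $\delta\ge0$. The margin is positive exactly when the linear variational inequality of the game is strongly monotone for some weighting of the links. Among equilibria that use the same powers, the worst-case sensitivity to the equalized noise covariance, in Frobenius norm and over all block lengths, equals $1/\delta$. The powers determine the equilibrium for all block lengths, all noises and all sufficiently weak additional scattering if and only if $\delta>0$. Scattering cannot be omitted from this equivalence in general, but away from the threshold it can for single-antenna links. The usual contraction condition implies $\delta>0$, and with $K$ links it can underestimate the admissible interference by a factor $K-1$. Uniqueness of the powers themselves is obtained under a Lipschitz hypothesis on the power mapping.

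## I. Introduction

When links share a band without coordination, each one waterfills against the noise and interference that it measures. The resulting Nash Equilibrium (NE) is a useful prediction only if it is unique and if small errors in the measured covariances move it little. A basic question is therefore which channels have these properties.

Two frameworks give sufficient conditions: contraction mappings and (Quasi-)Variational Inequalities (QVI). Thiran, Stupia and Vandendorpe [1] compared them for Multiple-Input Multiple-Output (MIMO) links that maximize their Energy Efficiency (EE). They wrote the game as a QVI with a *linear* operator, obtained a more restrictive condition from it than from contraction, and asked whether the QVI approach could be tightened. Comparing sufficient conditions cannot reveal how far either one is from the truth. In this paper we show that monotonicity of their linear operator, with one weight per link, is the exact condition for stability at given powers, uniformly in the block length.

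### A. Related Works

For rate maximization, the reference result is the contraction condition $\rho(S)<1$ of [2], where $S$ is the interference matrix recalled below. Complementarity and monotonicity conditions are developed in [3], [4], and weighting the players goes back to Rosen [5]. EE games are treated in [1], [6]–[8]. The uniqueness conditions in these works are sufficient ones, and we know of no converse that applies to every given square MIMO channel.

Exact results exist for complementarity problems. Over the nonnegative orthant, uniqueness for all data is equivalent to the P-matrix property [9]. Over the semidefinite cone, it is studied in [10], its behaviour under congruences in [11], and a block P-property that implies it in [12]. In both settings uniqueness is strictly weaker than strong monotonicity. For congestion games, the cost classes that guarantee uniqueness are characterized in [13].

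Our converse borrows two ideas. The first is a duality argument for diagonal weights [14], which also underlies the lossless S-procedure of robust control [15]. There the adversary may choose any operator satisfying a quadratic constraint. Here it chooses only the noise, and waterfilling realizes far fewer responses than the constraint allows. The second idea, which closes this gap, is the harmonic spectrum used by van Dam and Hayden to embezzle entanglement [16].

### B. Contributions

All results assume square nonsingular direct channels and allow arbitrary noise covariances.

- Among equilibria with the same powers, the worst-case Frobenius-norm sensitivity to the noise over all block lengths is exactly $1/\delta$, where $\delta^2$ is the value of a semidefinite program (Theorem 1).
- Uniqueness at given powers, for all block lengths and under all sufficiently weak scattering, is equivalent to $\delta>0$ (Theorem 2).
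- Without scattering, we give an exact spectral criterion for uniqueness at given powers (Proposition 1). Its threshold coincides with that of $\delta$ for proportional and for reciprocal channels once the dimension is large enough (Corollary 1), but not for all channels (Proposition 2).
- The QVI analysis attains the constant $1-\rho(S)$ of the contraction analysis in [1], for irreducible $S$ and in a weighted Euclidean norm (Proposition 3).

As in [1], a hypothesis on the power mapping is used to compare equilibria with different powers. Our converse concerns the interference condition.

### C. Organization

Section II defines the game, and Section III describes best responses and their differences. Section IV contains the results on equilibria and compares the two frameworks. Section V treats algorithms. Two proofs are deferred to the appendices.

### D. Notations

For Hermitian matrices, $\langle X,Y\rangle=\operatorname{Tr}(XY)$, and $X=X^+-X^-$ is the decomposition into positive and negative parts. The Frobenius norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$, so $\|\cdot\|_1$ is the trace norm. For tuples, $\|X\|^2=\sum_q\|X_q\|^2$. Positive weights define $\langle X,Y\rangle_w=\sum_qw_q\langle X_q,Y_q\rangle$ and the norm $\|\cdot\|_w$, also used for vectors. Linear maps on tuples carry the induced norms. The spectral radius is $\rho(\cdot)$, and $\Pi_p$ is the Frobenius projection onto $\{Z\succeq0:\operatorname{Tr}Z=p\}$. For a rectangular matrix $\xi$,

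$$\mathcal A(\xi)=\begin{bmatrix}0&\xi^H\\ \xi&0\end{bmatrix}.$$

## II. System Model

There are $K\ge2$ links, and link $q$ has $n_q$ antennas at each end. The channel from transmitter $r$ to receiver $q$ is $H_{qr}$, with $H_{qq}$ nonsingular. Direct channels of full row rank reduce to this case [1, Sec. III-A]. For $r\ne q$, put

$$G_{qr}=H_{qq}^{-1}H_{qr},\qquad S_{qr}=\sigma_{\max}^2(G_{qr}),$$

and put $S_{qq}=0$.

The links transmit over blocks of $m$ channel uses, so the channels become $I_m\otimes H_{qr}$. A strategy is a covariance $Q_q\succeq0$ of size $mn_q$. The noise covariance after equalization by the direct channel is an arbitrary matrix $\Sigma_q\succ0$ of the same size. Define

$$(\Phi X)_q=\sum_{r\ne q}(I_m\otimes G_{qr})X_r(I_m\otimes G_{qr})^H,\qquad \mathcal B=\mathrm{Id}+\Phi .$$

Receiver $q$ measures $N_q(Q)=\Sigma_q+(\Phi Q)_q$ and obtains the rate $R_q=\log\det(I+N_q^{-1}Q_q)$. Given a circuit power $\Psi_q>0$ and a budget $P_q>0$, the link solves

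$$\max\ \frac{R_q}{\Psi_q+\operatorname{Tr}Q_q}\quad\text{subject to}\quad Q_q\succeq0,\ \operatorname{Tr}Q_q\le P_q .$$

For each $m$ this is an instance of the game of [1], and $Q\mapsto\Sigma+\mathcal BQ$ is the linear QVI operator of that paper.

Expanding in an orthonormal basis of the $m\times m$ Hermitian matrices shows that $\Phi$ is an orthogonal sum of $m^2$ copies of its version for $m=1$. Hence the operator norms and quadratic inequalities used below do not depend on $m$.

We also consider cross channels with an additional zero-mean, rapidly varying component $\widetilde G_{qr}$ of size $mn_q\times mn_r$, which the receiver treats as Gaussian noise. This adds

$$(\mathcal DQ)_q=\sum_{r\ne q}\mathbb E\big[\widetilde G_{qr}Q_r\widetilde G_{qr}^H\big]$$

to $N_q(Q)$. We call $\mathcal D$ a *scattering* of strength $\|\mathcal D\|$. It is absent unless mentioned.

## III. Best Response Analysis

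### A. Best Response as a Complementarity Condition

Call $(Q,W)$ a *complementary pair* if $Q,W\succeq0$ and $QW=0$. For positive powers $p=(p_q)$, call a profile $Q$ an *equilibrium for $(\Sigma,p)$* if $Q_q=\Pi_{p_q}(-N_q(Q))$ for every $q$. These are the equilibria of the rate game with budgets $p$ [2]. Equivalently, $\operatorname{Tr}Q_q=p_q$ and $Q_q=(\mu_qI-N_q)^+$ for some water level $\mu_q$. The last identity says that $Q_q$ and

$$W_q=N_q(Q)+Q_q-\mu_qI \tag{1}$$

form a complementary pair.

The following lemma is the standard link with fractional programming [17]. It holds with or without scattering.

**Lemma 1.** *Every NE of the EE game is an equilibrium for $(\Sigma,p)$, with $p_q=\operatorname{Tr}Q_q>0$. Conversely, an equilibrium for $(\Sigma,p)$ satisfies $\mu_qR_q-p_q>0$, and it is an NE of the EE game if, for each $q$, one of the following holds:*

1. *$\Psi_q=\mu_qR_q-p_q$ and $P_q\ge p_q$;*
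2. *$\Psi_q\ge\mu_qR_q-p_q$ and $P_q=p_q$.*

*Proof.* An EE maximizer is nonzero and maximizes the rate among strategies with the same trace. This proves the first claim.

Conversely, $(\mu_qI-N_q)^+$ is the unique maximizer of $\mu_qR_q(Z)-\operatorname{Tr}Z$ over $Z\succeq0$. Comparison with $Z=0$ gives $\mu_qR_q-p_q>0$. For a feasible $Z$ of trace $z$, we get $R_q(Z)\le R_q-(p_q-z)/\mu_q$, and therefore

$$R_q(Z)(\Psi_q+p_q)-R_q\,(\Psi_q+z)\le(p_q-z)\Big(R_q-\frac{\Psi_q+p_q}{\mu_q}\Big).$$

The right side is nonpositive in both cases. ∎

We will also use [1, Lemma 4], in the form

$$\|\Pi_p(Z)-\Pi_{p'}(Z)\|\le|p-p'|. \tag{2}$$

It holds for every Hermitian $Z$, since the difference is semidefinite and has trace $p-p'$.

### B. Differences of Best Responses

The next lemma describes exactly how two solutions of (1) can differ.

**Lemma 2.** *Hermitian matrices $X,Y$ can be written as $X=Q-Q'$ and $Y=W-W'$, with $(Q,W)$ and $(Q',W')$ complementary, if and only if $XY$ is diagonalizable with real nonpositive eigenvalues.*

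*Proof.* Given the two pairs, $XY=-QW'-Q'W$. A product of two positive semidefinite matrices is diagonalizable with nonnegative eigenvalues [18, Sec. 7.6]. The product of $QW'$ and $Q'W$ vanishes in both orders, so these two matrices are simultaneously diagonalizable. This proves necessity.

Conversely, let $XY=TDT^{-1}$ with $D\preceq0$ diagonal. The Hermitian matrices $\tilde X=T^{-1}XT^{-H}$ and $\tilde Y=T^HYT$ have the Hermitian product $D$, so they commute. Since $D\preceq0$, we have $\tilde X^+\tilde Y^+=\tilde X^-\tilde Y^-=0$. Take $Q=T\tilde X^+T^H$ and $W=T^{-H}\tilde Y^+T^{-1}$, and define $Q',W'$ in the same way from the negative parts. ∎

A monotonicity argument keeps only one consequence of this lemma, namely $\operatorname{Tr}(XY)\le0$. To prove a converse, we must recover a condition on all eigenvalues from a condition on their sum. We will do so with pairs of the following symmetric form.

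**Lemma 3.** *Let $\xi,\eta$ be $l\times k$ matrices such that $\xi^H\eta$ is diagonalizable with negative eigenvalues, and let $J=I_k\oplus(-I_l)$. There is a complementary pair with $Q\ne0$ such that*

$$Q-JQJ=\mathcal A(\xi),\qquad W-JWJ=\mathcal A(\eta).$$

*Proof.* Write $\xi^H\eta=-TDT^{-1}$ with $D\succ0$ diagonal. Put $A=TT^H$ and $F=\xi A^{-1}$. Then $M=-F^H\eta=T^{-H}DT^{-1}\succ0$. The matrix $V=\eta M^{-1}\eta^H\succeq0$ satisfies $VF=-\eta$. Set

$$Q=\frac12\begin{bmatrix}I\\F\end{bmatrix}A\begin{bmatrix}I\\F\end{bmatrix}^H,\qquad W=\frac12\begin{bmatrix}-F^H\\I\end{bmatrix}V\begin{bmatrix}-F^H\\I\end{bmatrix}^H .$$

Then $QW=0$, and the lower left blocks of $Q$ and $W$ are $\xi/2$ and $\eta/2$. ∎

## IV. Nash Equilibrium Problem

An NE always exists [1, Prop. 1]. We examine uniqueness at a fixed block length, and then stability and robust uniqueness over all block lengths.

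### A. Uniqueness

**Proposition 1 (Spectral criterion).** *Fix $m$. The following are equivalent.*

1. *Some EE game on the given channels has two distinct NE with the same powers.*
2. *There are traceless Hermitian matrices $X_q$, not all zero, and real numbers $c_q$ such that every $X_q\big((\mathcal BX)_q+c_qI\big)$ is diagonalizable with real nonpositive eigenvalues.*

*Proof.* Given two such NE, put $X=Q-Q'$. By (1), $W_q-W_q'=(\mathcal BX)_q+(\mu_q'-\mu_q)I$, and Lemma 2 applies.

Conversely, put $Y_q=(\mathcal BX)_q+c_qI$. If $X_q\ne0$, take the two pairs given by Lemma 2. They satisfy $\operatorname{Tr}Q_q=\operatorname{Tr}Q_q'>0$. If $X_q=0$, change $c_q$ to make $Y_q$ singular. Then let $Q_q=Q_q'$ be the projector onto its kernel, and let $W_q=Y_q^+$ and $W_q'=Y_q^-$. Define

$$\Sigma_q=\mu_qI+W_q-(\mathcal BQ)_q, \tag{3}$$

with $\mu_q$ large enough that $\Sigma_q\succ0$. Then $Q$ and $Q'$ satisfy (1) with levels $\mu_q$ and $\mu_q+c_q$. By Lemma 1, both are NE when $P_q=\operatorname{Tr}Q_q$ and the $\Psi_q$ are large. ∎

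### B. Stability

Define the *margin* $\delta\ge0$ of the channels by

$$\delta^2=\max_{w\ge0}\ \min_{\|X\|=1}\ \sum_q\Big(2w_q\langle X_q,(\mathcal BX)_q\rangle-w_q^2\|X_q\|^2\Big), \tag{4}$$

where $X$ ranges over Hermitian tuples with $m=1$.

The choice $w=0$ gives the value zero. Testing an $X$ supported on link $q$ bounds the inner minimum by $2w_q-w_q^2$. Hence the maximum is attained in $[0,2]^K$, with positive weights if $\delta>0$. It follows that $\delta>0$ if and only if there are positive weights and $\gamma>0$ such that

$$\langle X,\mathcal BX\rangle_w\ge\gamma\|X\|_w^2\quad\text{for all }X. \tag{5}$$

For the "if" direction, scale the weights down until the quadratic term in (4) is negligible.

Let $\Lambda$ denote multiplication of the $q$th component by $w_q$. By a Schur complement, $\delta^2$ is the largest $\tau$ for which

$$\begin{bmatrix}\Lambda\mathcal B+\mathcal B^*\Lambda-\tau\,\mathrm{Id}&\Lambda\\ \Lambda&\mathrm{Id}\end{bmatrix}\succeq0$$

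holds for some $w\ge0$. This is a semidefinite program with $K+1$ unknowns and matrix size $2\sum_qn_q^2$.

**Theorem 1 (Exact sensitivity at given powers).**

*(a) For every $m$, if $Q$ and $Q'$ are equilibria for $(\Sigma,p)$ and $(\Sigma',p)$, then*

$$\delta\,\|Q-Q'\|\le\|\Sigma-\Sigma'\| .$$

*In particular, this holds for any two NE of EE games that use the same powers.*

*(b) For every $\delta'>\delta$, there are a block length and two EE games, differing only in their noise, with NE $Q$ and $Q'$ such that*

$$\delta'\,\|Q-Q'\|>\|\Sigma-\Sigma'\| .$$

*Every link has the same power and the same rate in $Q$ and $Q'$, and no budget constraint is active.*

The best sensitivity constant valid for all block lengths is thus $1/\delta$, and no finite constant exists when (5) is infeasible. By Lemma 1, the same conclusion holds for the rate game.

The proof uses two lemmas. The first one is the dual of (4).

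**Lemma 4.** *There are Hermitian tuples $X^{(j)},Y^{(j)}$, $j=1,\dots,d$, with $m=1$, such that*

$$\sum_j\|X^{(j)}\|^2=1,\qquad\sum_j\|Y^{(j)}-\mathcal BX^{(j)}\|^2\le\delta^2,\qquad\sum_j\langle X_q^{(j)},Y_q^{(j)}\rangle=0\ \ \text{for all }q.$$

*Proof.* A positive semidefinite operator of trace one on the real space of Hermitian tuples has the form $Z=\sum_jX^{(j)}\langle X^{(j)},\cdot\rangle$, with $\sum_j\|X^{(j)}\|^2=1$. The quantities

$$a_q=\sum_j\langle X_q^{(j)},(\mathcal BX^{(j)})_q\rangle,\qquad b_q=\sum_j\|X_q^{(j)}\|^2$$

are linear in $Z$, and $\delta^2=\sup_{w\ge0}\min_Z\sum_q(2w_qa_q-w_q^2b_q)$. The objective is concave in $w$, and $Z$ ranges over a compact convex set. The minimax theorem therefore gives a $Z$ with

$$\delta^2=\sum_q(a_q^+)^2/b_q .$$

Here $b_q=0$ forces $a_q=0$, and the quotient is then read as zero.

Put $Y_q^{(j)}=(\mathcal BX^{(j)})_q-(a_q^+/b_q)X_q^{(j)}$. The second sum in the statement equals $\delta^2$, and the third equals $\min(a_q,0)$.

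For each $q$ with $a_q<0$, append a tuple $X$ supported on link $q$, with $\|X\|^2=-a_q$, together with $Y=\mathcal BX$. Since $Y_q=X_q$, this brings the $q$th pairing to zero. It changes neither the other pairings nor the second sum. Finally, scale all tuples down to restore the normalization. ∎

The second lemma turns a condition on the trace into a condition on the whole spectrum. Let

$$\Gamma_s=h_s^{-1}\operatorname{diag}\big(1,\tfrac12,\dots,\tfrac1s\big),\qquad h_s=\sum_{i=1}^s\tfrac1i .$$

**Lemma 5.** *Let $C$ be a square complex matrix with $\operatorname{Tr}C=0$, and let $\varepsilon>0$. For all sufficiently large $s$, there are a zero block of some size and a nilpotent matrix $T$ such that*

$$\|((\Gamma_s\otimes C)\oplus0)-T\|_1<\varepsilon .$$

The proof is in Appendix A. Note that $\|\Gamma_s\otimes C\|_1=\|C\|_1$ for all $s$. Since $\Gamma_s$ does not depend on $C$, one choice of $s$ serves all links.

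*Proof of Theorem 1.* (a) Put $X=Q-Q'$ and $E=\Sigma-\Sigma'$. Each $X_q$ is traceless, so (1) and Lemma 2 give $\langle X_q,(\mathcal BX)_q+E_q\rangle\le0$. With optimal weights in (4),

$$\delta^2\|X\|^2\le\sum_q\big(-2w_q\langle X_q,E_q\rangle-w_q^2\|X_q\|^2\big)\le\|E\|^2 .$$

(b) Take the tuples of Lemma 4. Stack $X_q^{(1)},\dots,X_q^{(d)}$ vertically into a $dn_q\times n_q$ matrix $x_q$, and define $y_q$ likewise. The matrix $C_q=x_q^Hy_q$ is traceless.

*Step 1: correcting the spectrum.* Fix $\varepsilon>0$ and apply Lemma 5 to all $C_q$, with tolerance $\varepsilon^2$ and a common $s$. Further zero padding preserves nilpotency, so the padded sizes can be taken to be $kn_q$ with a common $k$. Put each nilpotent matrix in Schur form and give it small, distinct, negative diagonal entries. This yields matrices $\Delta_q$ with $\|\Delta_q\|_1\le\varepsilon^2$ such that

$$((\Gamma_s\otimes C_q)\oplus0)+\Delta_q \tag{6}$$

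has distinct negative eigenvalues.

By a singular value decomposition, $\Delta_q=u_q^Hv_q$ with square factors satisfying $\|u_q\|=\|v_q\|\le\varepsilon$. Define the $(sd+k)n_q\times kn_q$ matrices

$$\xi_q=\begin{bmatrix}\big[\,\Gamma_s^{1/2}\otimes x_q\ \ \ 0\,\big]\\ u_q\end{bmatrix},\qquad \eta_q=\begin{bmatrix}\big[\,\Gamma_s^{1/2}\otimes y_q\ \ \ 0\,\big]\\ v_q\end{bmatrix}.$$

Then $\xi_q^H\eta_q$ is the matrix (6).

*Step 2: estimating the residual.* Take $m=sd+2k$, $X_q=\mathcal A(\xi_q)$ and $Y_q=\mathcal A(\eta_q)$. View these as $m\times m$ arrays of $n_q\times n_q$ blocks. The operator $\mathcal B$ acts separately on each position of the array.

Apart from the blocks coming from $u_q$ and $v_q$, each position holds the same scalar multiple of some $X_q^{(j)}$ in $X_q$ and of $Y_q^{(j)}$ in $Y_q$. Neither the scalar nor $j$ depends on $q$. Since $\operatorname{Tr}\Gamma_s=1$, Lemma 4 gives

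$$\|X_q\|\ge\sqrt2\,\|x_q\|,\qquad\|X\|\ge\sqrt2,\qquad\|Y-\mathcal BX\|\le\sqrt2\,\delta+\sqrt{2K}\,(1+\|\mathcal B\|)\,\varepsilon . \tag{7}$$

Recall that $\|\mathcal B\|$ does not depend on $m$.

*Step 3: building the games.* Lemma 3, with $J_q=(I_k\oplus(-I_{m-k}))\otimes I_{n_q}$, gives complementary pairs $(Q_q,W_q)$ with $Q_q\ne0$. Define $\Sigma\succ0$ by (3), so that $Q$ is an equilibrium for $\Sigma$.

Let primes denote conjugation of the $q$th component by $J_q$. This operation commutes with $\Phi$. Hence $Q'$ is an equilibrium for $\Sigma'$, with the same powers, rates and water levels. Moreover,

$$Q-Q'=X,\qquad\Sigma-\Sigma'=Y-\mathcal BX .$$

For small $\varepsilon$, (7) gives the required inequality. Finally, choose $\Psi_q=\mu_qR_q-\operatorname{Tr}Q_q$ and any $P_q>\operatorname{Tr}Q_q$. By Lemma 1, $Q$ and $Q'$ are NE of the two EE games. ∎

### C. Robust Uniqueness

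When $\delta=0$, the small difference between the two noises can be produced by the other links. Both equilibria then belong to a single game.

**Theorem 2 (Monotonicity is necessary for robust uniqueness).**

*(a) Let $\delta>0$. For every block length and every scattering with $\|\mathcal D\|<\delta$, two NE of an EE game that use the same powers coincide.*

*(b) Let $\delta=0$. For every $\varepsilon_0>0$, there are a block length, a scattering with $\|\mathcal D\|<\varepsilon_0$, and an EE game with two distinct NE. Every link has the same power and the same rate in both, and no budget constraint is active.*

*Proof.* (a) The two profiles are equilibria without scattering for the noises $\Sigma+\mathcal DQ$ and $\Sigma+\mathcal DQ'$. Theorem 1(a) gives $\delta\|Q-Q'\|\le\|\mathcal D\|\,\|Q-Q'\|$, so $Q=Q'$.

(b) Use the construction in the proof of Theorem 1(b). Since $\delta=0$, we have $Y^{(j)}=\mathcal BX^{(j)}$. At least two of the $x_q$ are nonzero. Indeed, if $x_q$ were the only one, then $y_q=x_q$ and $\operatorname{Tr}C_q>0$. We can therefore choose, for each $q$, a link $r=r(q)\ne q$ with $x_r\ne0$.

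Put $\Theta=Y-\mathcal BX$. The identity $J_rX_rJ_r=-X_r$ gives $\|X_r^+\|^2=\|X_r^-\|^2=\|X_r\|^2/2$. Define

$$(\mathcal DZ)_q=\frac{\langle X_r^+,Z_r\rangle\,\Theta_q^++\langle X_r^-,Z_r\rangle\,\Theta_q^-}{\|X_r^+\|^2},\qquad r=r(q).$$

This is a scattering. For $A,B\succeq0$, the map $Z\mapsto\langle A,Z\rangle B$ arises from $\widetilde G=B^{1/2}\Xi A^{1/2}$, where $\Xi$ has independent standard complex Gaussian entries, and we add two independent components of this kind.

By construction, $\mathcal DX=\Theta$. Also, by (7),

$$\|\mathcal D\|\le\sum_q\frac{2\|\Theta_q\|}{\|X_{r(q)}\|}\longrightarrow0\qquad(\varepsilon\to0).$$

Take $\Sigma_q=\mu_qI+W_q-(\mathcal BQ)_q-(\mathcal DQ)_q$, with $\mu_q$ large enough that $\Sigma_q\succ0$. Then $N_q(Q)=\mu_qI+W_q-Q_q$, and

$$N_q(Q')=N_q(Q)-(\Phi X)_q-\Theta_q=\mu_qI+W_q'-Q_q'=J_qN_q(Q)J_q .$$

Both profiles satisfy (1), with equal powers, rates and levels. Lemma 1 applies as before. ∎

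For two classes of networks, no scattering is needed. Multiply all cross channels by $\sqrt t$, write $\delta(t)$ for the margin, and let $t^*=\sup\{t\ge0:\delta(t)>0\}$. Strict feasibility of (5) is an open condition and is preserved when $t$ decreases. Thus $\delta(t)>0$ exactly when $t<t^*$.

**Corollary 1.** *Assume one of the following.*

1. *Proportional channels: $n_q=n$, every $G_{qr}$ is a multiple of the identity, and $mn\ge1+\sqrt{2K}$.*
2. *Reciprocal channels: $G_{qr}=G_{rq}^H$ for all $q\ne r$, and $m\ge2$.*

*If $t<t^*$, no EE game has two distinct NE with the same powers. If $t>t^*$, some EE game does.*

Every single-antenna network has proportional channels.

*Proof.* The case $t<t^*$ follows from Theorem 1(a). Let $t>t^*$.

In case 1, $\mathcal B$ acts entrywise as the matrix $I+tS$, so the margin is the same as for $n=1$. Lemma 4 at $t^*$ gives vectors $x_q\in\mathbb R^d$ with

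$$\sum_q\|x_q\|^2=1,\qquad x_q^T\Big(x_q+t^*\sum_rS_{qr}x_r\Big)=0 .$$

These are $K+1$ linear equations in their Gram matrix. A feasible system of $K+1$ linear equations over the real semidefinite cone has a solution of rank $d$ with $d(d+1)/2\le K+1$ [19]. We may thus assume $d\le\sqrt{2K}$.

With $y_q=x_q+t\sum_rS_{qr}x_r$, we have $x_q^Ty_q=(1-t/t^*)\|x_q\|^2$. Take $X_q=\mathcal A(x_q)\oplus0$. Then

$$X_q(\mathcal BX)_q=(x_q^Ty_q)\oplus(x_qy_q^T)\oplus0 .$$

Either $x_q=0$ or $x_q^Ty_q<0$. In both cases this matrix is diagonalizable with nonpositive eigenvalues, and Proposition 1 applies.

In case 2, the unscaled operator $\Phi$ is self-adjoint. Since $\delta(t^*)=0$, it has an eigenvector $Z$ with eigenvalue at most $-1/t^*$. Take $X_q=\operatorname{diag}(1,-1,0,\dots,0)\otimes Z_q$. Then $\mathcal BX$ is a negative multiple of $X$, and Proposition 1 applies again. ∎

For general channels, scattering cannot be removed from Theorem 2(b). The following is proved in Appendix B.

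**Proposition 2 (Uniqueness without stability).** *There are channels with $t^*<1$, and hence $\delta=0$, for which the equilibrium for $(\Sigma,p)$ is unique for all $m$, $\Sigma$ and $p$.*

### D. Comparison between the QVI and Contraction Frameworks

We now allow the powers to differ. Let $\hat p(Q)$ be the power mapping of [1], whose $q$th entry is the trace of the EE best response of link $q$.

**Proposition 3 (NE uniqueness, weighted QVI analysis).** *Suppose that (5) holds, and let $\phi=\|\Phi\|_w$. If*

$$\|\hat p(Q)-\hat p(Q')\|_w<\frac{\gamma}{\gamma+\phi}\,\|Q-Q'\|_w$$

*for all feasible $Q\ne Q'$, then the EE game has a unique NE.*

*Proof.* Let $Q,Q'$ be NE with powers $p,p'$. Put $\tilde Q_q=\Pi_{p_q}(-N_q(Q'))$, $U=Q-\tilde Q$ and $V=\tilde Q-Q'$. By (2), $\|V\|_w\le\|p-p'\|_w$. Firm nonexpansiveness of $\Pi_{p_q}$ gives

$$\|U_q\|^2\le-\langle U_q,(\Phi(U+V))_q\rangle .$$

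Summing with weights, $\gamma\|U\|_w^2\le\langle U,\mathcal BU\rangle_w\le\phi\|U\|_w\|V\|_w$. Hence $\|Q-Q'\|_w\le(1+\phi/\gamma)\|p-p'\|_w$, which forces $Q=Q'$. ∎

Three comparisons with [1] follow. The first two use the bound $\|(\Phi X)_q\|\le\sum_rS_{qr}\|X_r\|$.

First, let $\sigma=\rho((S+S^T)/2)<1$ and take equal weights. Then $\gamma=1-\sigma$ is admissible, $\phi\le2\sigma$, and $\sigma_{\max}(I+S)\ge1+\sigma$. Therefore

$$\frac{\gamma}{\gamma+\phi}\ge\frac{1-\sigma}{\sigma_{\max}(I+S)},$$

so Proposition 3 contains the QVI result [1, Prop. 3].

Second, let $S$ be irreducible with $\rho(S)<1$, and let $u,v$ be its left and right Perron vectors. For $w_q=u_q/v_q$, the Cauchy–Schwarz inequality gives

$$\sum_qw_q(Sa)_q^2\le\rho(S)\sum_{q,r}u_qS_{qr}\frac{a_r^2}{v_r}=\rho(S)^2\sum_rw_ra_r^2 .$$

Thus $\phi\le\rho(S)$, the value $\gamma=1-\rho(S)$ is admissible, and $\gamma/(\gamma+\phi)\ge1-\rho(S)$. This is the constant of the contraction result [1, Prop. 4], with a weighted Euclidean norm in place of the weighted maximum norm. Enlarging a reducible $S$ slightly shows that $\rho(S)<1$ always implies $\delta>0$.

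Third, take $G_{qr}=\sqrt g\,I$ for all $q\ne r$, with $0\le g<1$. Then $\mathcal B$ acts as $(1-g)I+g\mathbf 1\mathbf 1^T\succ0$, so $\delta>0$. The contraction condition requires $g<1/(K-1)$.

The advantage of contraction observed in [1] therefore comes from the QVI estimate used there, and not from the linear operator itself.

## V. Iterative Algorithm

A positive margin also yields a decentralized algorithm. It is the classical projection method for QVIs (see [20]), in which all links simultaneously perform

$$Q_q\leftarrow\Pi_{\hat p_q(Q)}\big((1-\lambda)Q_q-\lambda N_q(Q)\big). \tag{8}$$

Given the common step $\lambda$, a link needs only its own data and its measured covariance. The fixed points are the NE, and $\lambda=1$ gives synchronous iterative waterfilling.

Assume (5), and put $\beta=\|\mathcal B\|_w$, $\lambda=\gamma/\beta^2$ and $\theta=(1-\gamma^2/\beta^2)^{1/2}$. Expanding the square gives $\|\mathrm{Id}-\lambda\mathcal B\|_w\le\theta$. If $\hat p$ is $\alpha$-Lipschitz for $\|\cdot\|_w$, then (2) shows that (8) is $(\theta+\alpha)$-Lipschitz. It therefore converges linearly when $\alpha<1-\theta$, and in particular when the powers are prescribed.

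Theorem 1 limits what any other algorithm can do. Call a family of maps $\mathcal M_{\Sigma,p}$ on profiles with powers $p$, defined for all $m$, a *halving scheme with gain $\chi$* if

$$\|\mathcal M_{\Sigma,p}(Z)-Q\|\le\tfrac12\|Z-Q\|,\qquad\|\mathcal M_{\Sigma,p}(Z)-\mathcal M_{\Sigma',p}(Z)\|\le\chi\|\Sigma-\Sigma'\|$$

for all $Z,\Sigma,\Sigma',p$ and every equilibrium $Q$ for $(\Sigma,p)$. Such a map may stand for any number of rounds of a centralized or decentralized method.

**Proposition 4 (Converse for algorithms).** *A halving scheme with finite gain exists if and only if $\delta>0$. Its gain is at least $1/(2\delta)$.*

*Proof.* If $\delta>0$, take a sufficiently large fixed number of rounds of (8) with prescribed powers. In the norm $\|\cdot\|_w$, the result is $\lambda/(1-\theta)$-Lipschitz in $\Sigma$. This norm is equivalent to $\|\cdot\|$, with constants independent of $m$.

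Conversely, let $Q,Q'$ be equilibria for $(\Sigma,p)$ and $(\Sigma',p)$. Since $\mathcal M_{\Sigma',p}(Q')=Q'$,

$$\|Q-Q'\|\le\|Q-\mathcal M_{\Sigma,p}(Q')\|+\chi\|\Sigma-\Sigma'\|\le\tfrac12\|Q-Q'\|+\chi\|\Sigma-\Sigma'\| .$$

Theorem 1(b) now gives $2\chi\delta\ge1$. ∎

These statements concern synchronous updates. They do not extend the totally asynchronous guarantee of [1] beyond its contraction condition.

## VI. Conclusion

For square nonsingular direct channels and arbitrary noise, weighted strong monotonicity of the linear QVI operator is necessary and sufficient for three properties of equilibria at given powers, each required uniformly in the block length. They are bounded sensitivity to the noise, uniqueness under weak scattering, and computability with bounded noise gain. One semidefinite program decides the condition and gives the exact worst-case sensitivity.

The converse uses specially correlated noise and blocks that may be very long. We have not determined how fast the worst case is approached as $m$ grows. The best hypothesis on the power mapping and the case of tall direct channels are also outside the scope of these results.

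## Appendix A: Proof of Lemma 5

For a square matrix $C$, let $\nu(C)$ be the infimum of $\|(C\oplus0)-T\|_1$ over all zero paddings and all nilpotent $T$. Put

$$\omega(C)=\limsup_{s\to\infty}\nu(\Gamma_s\otimes C).$$

We must show that $\omega(C)=0$ when $\operatorname{Tr}C=0$. The function $\omega$ has the following properties.

- **(P1)** It is unchanged by zero padding, vanishes on nilpotent matrices, and satisfies $|\omega(C)-\omega(C')|\le\|C-C'\|_1$.
- **(P2)** For invertible $A$, $\omega(ACA^{-1})\le\sigma_{\max}(A)\,\sigma_{\max}(A^{-1})\,\omega(C)$. In particular, $\omega$ is unitarily invariant.
- **(P3)** For $c\in\mathbb C$ and $0\le a\le1$, $\omega\big(C\oplus ac\oplus(1-a)c\big)=\omega(C\oplus c)$.

Property (P1) follows from the definition and $\operatorname{Tr}\Gamma_s=1$. For (P2), conjugate the padded matrices by $(I_s\otimes A)\oplus\sigma_{\max}(A)I$.

Property (P3) is the embezzling property of [16], which we check directly. Compare the list $(1/i)_{i\le s}$, padded with $s$ zeros, with the union of the lists $(a/i)_{i\le s}$ and $((1-a)/i)_{i\le s}$. Their numbers of entries that are at least $t>0$ are

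$$\min\{s,\lfloor1/t\rfloor\}\qquad\text{and}\qquad\min\{s,\lfloor a/t\rfloor\}+\min\{s,\lfloor(1-a)/t\rfloor\}.$$

These counts vanish for $t>1$. They differ by at most $1$ for $1/s\le t\le1$, and by at most $s$ for $t<1/s$. The $\ell_1$ distance between the sorted lists is the integral of the absolute difference of the counts, so it is at most $2$. After tensoring with $\Gamma_s$, padding and permuting, the two matrices in (P3) thus differ by at most $2|c|/h_s$ in trace norm. This tends to zero, which proves (P3).

*Reduction to a polygon.* Let $\operatorname{Tr}C=0$. By padding, assume that $C$ has size $n\ge3$. An arbitrarily small traceless change of the diagonal of its Schur form makes the eigenvalues $c_1,\dots,c_n$ nonzero and pairwise non-collinear. By (P1) and (P2), it suffices to treat $C=\operatorname{diag}(c_1,\dots,c_n)$ with such entries.

Order the $c_j$ by argument. Since they sum to zero, the vectors $\mathrm ic_1,\dots,\mathrm ic_n$ are the successive edges of a convex polygon. Let $\varphi$ be a conformal map of the unit disc onto its interior.

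We use the following classical facts [21, Ch. 3]. A conformal map onto a Jordan domain with rectifiable boundary extends to a homeomorphism of the closures, and its derivative belongs to the Hardy space $H^1$. Its boundary function is absolutely continuous, with

$$\frac{d}{d\vartheta}\varphi(e^{\mathrm i\vartheta})=\mathrm ie^{\mathrm i\vartheta}\varphi'(e^{\mathrm i\vartheta})\quad\text{almost everywhere}.$$

Moreover, polynomials are dense in $H^1$.

Put $f(z)=z\varphi'(z)$, and let $I_j$ be the arc mapped onto the $j$th edge. Almost everywhere on $I_j$, the function $f$ is a nonnegative multiple of $c_j$, and $\int_{I_j}f\,d\vartheta=c_j$. Fix $\varepsilon>0$ and choose a polynomial $g$ with

$$g(0)=0,\qquad\int_0^{2\pi}|f-g|\,d\vartheta\le\varepsilon .$$

*Discretization.* Cut the circle into $L$ equal arcs at the powers of $\zeta=e^{2\pi\mathrm i/L}$. Let $z_l$ be the integral of $f$ over the $l$th arc, except that $z_l=0$ if the arc contains an endpoint of some $I_j$. As $L\to\infty$, the integral of $|f|$ over these exceptional arcs tends to zero.

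The $z_l$ that come from arcs inside $I_j$ are nonnegative multiples of $c_j$, and they sum to $c_j+o(1)$. Merging them by (P3) and using (P1) gives

$$\omega(C)\le\omega(\operatorname{diag}(z_l))+o(1).$$

The choice of $g$ and its uniform continuity give

$$\sum_l\Big|z_l-\frac{2\pi}{L}g(\zeta^l)\Big|\le\varepsilon+o(1).$$

Let $U$ be the $L\times L$ cyclic shift, which is unitary with eigenvalues $\zeta^l$. By the last two bounds and unitary invariance,

$$\omega(C)\le\omega\Big(\frac{2\pi}{L}g(U)\Big)+\varepsilon+o(1).$$

Let $U_0$ be the nilpotent shift obtained by deleting the corner entry of $U$. Telescoping gives $\|U^i-U_0^i\|_1\le i$, so $\|g(U)-g(U_0)\|_1$ is bounded independently of $L$. The matrix $g(U_0)$ is nilpotent because $g(0)=0$. By (P1),

$$\omega\Big(\frac{2\pi}{L}g(U)\Big)=O(1/L).$$

Letting $L\to\infty$ and then $\varepsilon\to0$ gives $\omega(C)=0$. ∎

## Appendix B: Proof of Proposition 2

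We first show that $\Pi_p$ is Lipschitz for $\|\cdot\|_4$, with a constant independent of the dimension. By Davies' theorem [22], there is an absolute constant $C_4$ such that $\|A^+-B^+\|_4\le C_4\|A-B\|_4$ for all Hermitian $A,B$.

Let $Q=(\mu I-N)^+$ and $Q'=(\mu'I-N')^+$ have trace $p$, and assume that $\tau=\mu-\mu'\ge0$. Put $\tilde Q=(\mu I-N')^+$, so that $\|Q-\tilde Q\|_4\le C_4\|N-N'\|_4$.

Denote the decreasingly ordered eigenvalues of the three matrices by $q_i,q_i',\tilde q_i$. The eigenvalues of $\tilde Q-Q'$ are $a_i=\min(\tilde q_i,\tau)$. The numbers $b_i=\tilde q_i-q_i$ have the same sum as the $a_i$, and $b_i\le a_i$ whenever $a_i<\tau$. By convexity,

$$\sum_i(b_i^4-a_i^4)\ge4\sum_i(a_i^3-\tau^3)(b_i-a_i)\ge0 .$$

Each $|b_i|$ is at most the difference between the corresponding ordered eigenvalues of $N$ and $N'$. Mirsky's inequality [18] bounds the $\ell_4$ norm of these differences by $\|N-N'\|_4$. Hence

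$$\|Q-Q'\|_4\le(C_4+1)\|N-N'\|_4 .$$

Now take $2n$ links with $n$ antennas each, labelled $(i,+)$ and $(i,-)$ for $i\le n$. Links of equal sign do not interfere. The matrix $G$ from link $(j,\mp)$ to link $(i,\pm)$ is $\sqrt c\,e_je_1^H$, where $c=5/\sqrt n$ and the $e_j$ are the standard basis vectors.

For any block length, $(\Phi X)_q$ is, up to a permutation, $c$ times a direct sum of $n$ compressions of the matrices $X_r$. Therefore

$$\|(\Phi X)_q\|_4\le5n^{-1/4}\max_r\|X_r\|_4 .$$

For large $n$, the map $Q\mapsto(\Pi_{p_q}(-N_q(Q)))_q$ is thus a contraction in the norm $\max_q\|\cdot\|_4$. Its fixed point is unique for all $m$, $\Sigma$ and $p$.

On the other hand, take $m=1$, $Z=e_1e_1^H+I/\sqrt n$ and $X_{(i,\pm)}=\pm Z$. With the cross channels multiplied by $\sqrt t$, every link satisfies

$$\langle X_q,(\mathcal BX)_q\rangle=\|Z\|^2-tc\,Z_{11}\operatorname{Tr}Z\le4-5t .$$

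No weights satisfy (5) when $t\ge4/5$. Hence $t^*\le4/5$. ∎
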